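# A short proof for the cardinality-tree inequalities of the cardinality constrained circuit polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer, Linderoth and Savelsbergh showed that the cardinality-tree inequalities are valid for the convex hull of the circuits of $K_n$ with at most $k$ edges. They also showed that, for $n\ge5$ and $k\ge4$, these inequalities induce facets under two conditions on the tree. We give a short, self-contained proof of both statements. Validity follows from tracing a circuit through the tree, and the facet property from one identity and an induction on distance in the tree.

**Key words.** cardinality constrained circuit problem – tree inequalities – facets

## 1. Introduction

An instance of the cardinality constrained circuit problem (CCCP) consists of an undirected graph with edge costs and an integer $k$. One seeks a cheapest circuit (simple cycle) having no more than $k$ edges. The problem arises in column generation for vehicle routing with unit demands, and facets of its polytope serve as cutting planes in its solution.

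Without the bound $k$, one obtains the circuit polytope, studied by Bauer [1] and Wang [7]. Wang associates a valid inequality with every spanning tree. Kaibel and Stephan [5] consider circuits and paths whose cardinalities lie in a prescribed set, and Stephan [6] considers paths of one fixed cardinality.

Bauer, Linderoth and Savelsbergh [4] give several classes of facets for the CCCP. Our subject is the result to which they devote their longest proof, Theorem 13 of [4], which strengthens Wang's inequalities to the *cardinality-tree inequalities*. They prove validity by improving one coefficient at a time, using an auxiliary optimization problem, a planar embedding lemma and nine subcases. The facet proof is omitted from [4] on account of its length and is deferred to the report [2]; see also [3].

We verify the final inequality directly, in three cases of one estimate each. Coefficient improvement and the embedding lemma are not needed. The facet proof uses no prior result on the polytope, not even its dimension.

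Some ingredients have precedents. The appendix of [4] also asks whether a circuit has a second edge with distant ends, counts in the same way when it does, and uses parity for odd $k$. Our reformulation (3.2) extends the one used in Theorem 18 of [4] to separate Wang's inequalities. The bound (3.3) is the classical tree doubling argument from the traveling salesman problem. We have not seen the proofs in [2], [3] and [7], and we claim no priority for the particular circuits in our facet proof.

Section 2 fixes notation. Section 3 states and proves the theorem, and Sect. 4 closes with two remarks.

## 2. The cardinality constrained circuit polytope

Let $K_n=(V,E)$ be the complete graph, and let $n,k\ge3$. We regard a circuit $C$ as a set of edges, and often specify it by listing its nodes in cyclic order. It is *feasible* if $|C|\le k$. Let $\chi^C$ be its incidence vector and $\chi^e$ the unit vector of an edge $e$. The *cardinality constrained circuit polytope* is

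$$P_C^{n,k}=\operatorname{conv}\{\chi^C\in\mathbb R^E \mid C\text{ is a feasible circuit}\}.$$

The version in [4] with node variables is linearly isomorphic to this one, since each node variable is half the sum of the incident edge variables. Our statements therefore apply to both.

Fix a spanning tree $T$ of $K_n$. For $e=uv\in E$, let $l_e$ be the number of edges on the path from $u$ to $v$ in $T$. Thus $l_e=1$ exactly when $e\in T$. We call $e$ *long* if $l_e\ge k$.

## 3. The cardinality-tree inequalities

Wang's tree inequality is $\sum_{e\in E}(2-l_e)x_e\le2$. The cardinality-tree inequality raises the coefficients of the long edges. Put $m=\lceil 3k/2\rceil-2$, and define $w(l)$ by the following table, which also lists $d(l)=2-w(l)$.

| Range of $l$ | $w(l)$ | $d(l)$ |
|---|---|---|
| $1\le l\le k-1$ | $2-l$ | $l$ |
| $k\le l\le m$ | $4-2k+l$ | $2k-2-l$ |
| $l>m$, $k$ even | $2-k/2$ | $k/2$ |
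| $l>m$, $k$ odd, $l-m$ odd | $(3-k)/2$ | $(k+1)/2$ |
| $l>m$, $k$ odd, $l-m$ even | $(5-k)/2$ | $(k-1)/2$ |

**Theorem 1 (Bauer, Linderoth and Savelsbergh).** *For every spanning tree $T$ of $K_n$, the* **cardinality-tree inequality**

$$\sum_{e\in T}x_e+\sum_{e\in E\setminus T}w(l_e)\,x_e\le2 \tag{3.1}$$

*is valid for $P_C^{n,k}$. It induces a facet if $k\ge4$ and both of the following hold:*

(i) *The neighbor of each leaf of $T$ has degree at least three in $T$.*

(ii) *Each edge $e$ with $l_e>m$ lies on a circuit made up of $e$, an edge $f$ with $l_f=l_e-1$, and $k-2$ edges of $T$.*

The facet statement in [4] also assumes $n\ge5$, which we do not need.

### 3.1. Validity

Write $d(C)=\sum_{e\in C}d(l_e)$. Since $w(1)=1$, inequality (3.1) at $x=\chi^C$ says

$$d(C)\ge2|C|-2. \tag{3.2}$$

The sequence $d(1),d(2),\dots$ rises in unit steps from $1$ to $k-1$, and then falls in unit steps to $d(m)=\lfloor k/2\rfloor$. After that it takes the values $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ in turn. Hence $d(l)\ge1$ for all $l$, and:

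(a) If $l\ge k$, then $d(l)\ge 2k-2-l$ and $d(l)\ge\lfloor k/2\rfloor$.

(b) If $k$ is odd, then $d(l)\equiv l \pmod 2$, because every step is $\pm1$.

(c) If $l>m$, then $d(l-1)+d(l)=k$.

*Proof of validity.* Let $C$ be a feasible circuit. Replacing each edge of $C$ by the path in $T$ between its ends gives a closed walk in $T$. This walk visits at least $|C|$ nodes, so it uses at least $|C|-1$ distinct edges. As $T$ is a tree, it traverses each of them an even number of times. Therefore

$$\sum_{e\in C}l_e\quad\text{is even and at least}\quad 2|C|-2. \tag{3.3}$$

*Case I. $C$ has no long edge.* Then $d(C)=\sum_{e\in C}l_e$, and (3.3) gives (3.2).

*Case II. $C$ has exactly one long edge $f$.* The other edges form a path between the ends of $f$, so their values $d(l_e)=l_e$ sum to at least $l_f$ by the triangle inequality. By (a),

$$d(C)\ge l_f+(2k-2-l_f)=2k-2\ge2|C|-2.$$

*Case III. $C$ has at least two long edges.* By (a) and $d\ge1$,

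$$d(C)\ge2\lfloor k/2\rfloor+|C|-2.$$

For even $k$, this gives (3.2). For odd $k$, it gives $d(C)\ge2|C|-3$, and (3.2) follows because $d(C)$ is even by (b) and (3.3). □

### 3.2. The facet property

Call a feasible circuit *tight* if $d(C)=2|C|-2$.

*Proof of the facet property.* Let $L$ be the linear span of the incidence vectors of the tight circuits. We show that $\chi^e\in L$ for every $e\in E$, by induction on $l=l_e$.

Suppose $l=1$, so that $e=uv\in T$. The degrees of $u$ and $v$ in $T$ sum to at least four: this is clear if neither is a leaf, and follows from (i) otherwise. Since $T$ has no triangle, there are two distinct nodes $a,b\notin\{u,v\}$, each at distance one in $T$ from one end of $e$ and at distance two from the other. The circuits $(u,v,a)$, $(u,v,b)$ and $(u,a,v,b)$ have $d$-values $4$, $4$ and $6$. As $k\ge4$, all three are tight, and so

$$2\chi^{e}=\chi^{(u,v,a)}+\chi^{(u,v,b)}-\chi^{(u,a,v,b)}\in L.$$

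Suppose $l\ge2$. It suffices to find a tight circuit $C$ through $e$ whose other edges $g$ all have $l_g<l$, for then $\chi^e=\chi^C-\sum_{g\in C\setminus e}\chi^g\in L$ by induction. Let $v_0,\dots,v_l$ be the path in $T$ between the ends of $e$.

- If $l\le k-1$, take $C=(v_0,\dots,v_l)$. It consists of $e$ and $l$ tree edges, so $|C|=l+1\le k$ and $d(C)=2l$.

- If $k\le l\le m$, take $C=(v_0,\dots,v_{k-2},v_l)$. It consists of $e$, $k-2$ tree edges, and the edge $f=v_{k-2}v_l$, for which $l_f=l-k+2\le\lceil k/2\rceil<k$. Thus $|C|=k$ and
$$d(C)=(2k-2-l)+(k-2)+(l-k+2)=2k-2.$$

- If $l>m$, take the circuit given by (ii). Then $|C|=k$, and $d(C)=k+(k-2)$ by (c).

Hence $L=\mathbb R^E$, and the face induced by (3.1) contains $|E|$ linearly independent points. It lies in a hyperplane, so its dimension is exactly $|E|-1$.

Finally, by (i) some node has three neighbors in $T$. They form a feasible triangle with $d$-value $6$, which is not tight. The face is therefore proper, and so it is a facet. □

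## 4. Conclusions

The proof also covers Wang's inequalities. For $k=n\ge4$, no edge is long and (ii) is vacuous. Case I alone then shows that the tree inequalities are valid for the circuit polytope, and Sect. 3.2 shows that they induce facets under (i), as was noted in [4].

Condition (ii) enters only in the last case of the induction. It may therefore be replaced by the weaker requirement that each edge $e$ with $l_e>m$ lie on a tight circuit whose other edges $g$ all satisfy $l_g<l_e$.
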